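# Cutting and Chaining Cycles: A Short Proof of the Additive Guarantee for Regenerative Energy in Periodic Timetables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A braking train can supply energy to an accelerating train if the timetable lets the two phases overlap. Roth, Jäger, Lindner, and Schöbel showed that, at a single station, a Hamiltonian path computable in polynomial time maximizes this overlap up to the length of one phase. We give a short, self-contained proof. Its main step cuts every cycle of a matching once and chains the pieces in decreasing order of the weights removed. Each new arc then pays for one removed arc, so only one arc is lost. As a complement, we show that the exact problem is strongly NP-hard, which settles the case they left open.

## 1 Introduction

Electric trains return energy to the power supply when they brake, and a train that is just pulling out of the same station can use it. A planner would therefore like to pair each departure with an arrival, matching long acceleration phases with long braking phases.

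Periodicity can get in the way. If train 1 is paired with train 2, train 2 with train 3, and train 3 with train 1, then the durations around this cycle must add up to a multiple of the period. An open chain of trains has no such restriction. The question is how much overlap is lost by arranging all trains in one chain.

Roth, Jäger, Lindner, and Schöbel [RJLS26] answer this in their study of the problem PESP-Energy. The loss is at most the smaller of the longest acceleration time and the longest braking time, and a best chain can be computed in polynomial time. This is their general algorithmic result for arbitrary waiting bounds, and we take it as their main theorem. Their results on passenger travel time and on special cases are separate and are not treated here.

**Our contribution.**

1. We prove the additive bound by a single comparison of arc weights (Lemma 5.3). The argument applies to every perfect matching, and it attains the guarantee using only sorting.
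2. We prove all other parts of the theorem directly, including the computation of a best chain. The only outside tools are Euler tours and minimum spanning trees, and the guarantee needs neither.
3. Independently, we show that the problem is strongly NP-hard. This is the open case (F) of [RJLS26, Table 2].

**Structure of the paper.** Section 2 discusses earlier work, and Section 3 fixes the model. The theorem is stated in Section 4 and proved in Section 5. Section 6 contains the hardness result, and Section 7 concludes.

## 2 Literature

The model extends the Periodic Event Scheduling Problem (PESP) of Serafini and Ukovich [SU89]. The additive guarantee first appeared in the conference paper of Jäger, Roth, and Schöbel [JRS24], of which [RJLS26] is an extended version. The proof in [RJLS26] merges the cycles of a sorted matching by successive exchanges of neighboring arcs, in the manner of Gilmore and Gomory [GG64]. To compute a best chain, it cites the algorithm for the Large TSP of van Dal, van der Veen, and Sierksma [DVS93].

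The closest precursor of our main lemma is the patching bound for graded matrices in Gilmore, Lawler, and Shmoys [GLS85]. For nonnegative costs with monotone columns, they remove one arc from each cycle of an assignment and reconnect the pieces in sorted order. A telescoping sum bounds the extra cost by the largest matrix entry. After complementing the weights and deleting a lightest arc from the tour, that bound would also give the inequality considered here. We borrow the idea of opening all cycles at once, but do not use the result. Sorting by the *weights of the removed arcs* lets us compare arc against arc, with no telescoping and no intermediate tour.

Our computation of a best chain adapts the method of Atallah and Kosaraju [AK88] for transportation along a line: balance the degrees, add a spanning tree, and take an Euler tour. This method and the optimality of the sorted matching are classical, and we include their proofs for completeness.

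## 3 Problem Description

### 3.1 Preliminaries

A *complete one-station network* has a period $T\in\mathbb N$ and lines $[n]=\{1,\dots,n\}$. Line $i$ has integer waiting bounds with $0\le l_i<T$ and $l_i\le u_i<l_i+T$. It also has an acceleration time $a_i$ and a braking time $b_i$, written $t_i^{\mathrm{ac}}$ and $t_i^{\mathrm{br}}$ in [RJLS26]. These are positive integers with $a_j+b_i<T$ for all $i,j$.

A *timetable* assigns times $\pi_i^{\mathrm{arr}},\pi_i^{\mathrm{dep}}\in\mathbb Z/T\mathbb Z$ to each line. It is *feasible* if every difference $\pi_i^{\mathrm{dep}}-\pi_i^{\mathrm{arr}}$ is congruent modulo $T$ to an integer in $[l_i,u_i]$.

### 3.2 The PESP-Energy Problem

For all $i,j\in[n]$, an *energy arc* $ji$ leads from the departure of $j$ to the arrival of $i$. Its *overlap* $o_{ji}$ is the length of the intersection of the two phases

$$[\pi_j^{\mathrm{dep}},\ \pi_j^{\mathrm{dep}}+a_j]\qquad\text{and}\qquad[\pi_i^{\mathrm{arr}}-b_i,\ \pi_i^{\mathrm{arr}}]$$

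on the circle $\mathbb R/T\mathbb Z$. The overlap is at most the *weight*

$$\rho_{ji}:=\min\{a_j,b_i\}.$$

A *matching* $M$ is a set of energy arcs that uses each departure and each arrival at most once. We write $o(M)$ and $\rho(M)$ for its total overlap and total weight. PESP-Energy asks for a matching and a feasible timetable that maximize $o(M)$. We denote the optimal value by $\mathrm{OPT}$.

We regard the energy arcs as the arcs of the complete digraph on $[n]$, loops included. A perfect matching is then a set of disjoint cycles covering $[n]$. A *Hamiltonian path* is an ordering of the lines, and its $n-1$ arcs form a matching. In the terminology of [RJLS26], these are exactly the Hamiltonian paths of the event-activity network that traverse all waiting activities.

## 4 Overview

Sort the acceleration times and the braking times in nonincreasing order, breaking ties arbitrarily. The *greedy matching* $M_{\mathrm{greedy}}$ pairs the $k$-th acceleration time with the $k$-th braking time. Put

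$$\mu:=\min\Bigl\{\max_j a_j,\ \max_i b_i\Bigr\},$$

which is the largest weight of any arc.

**Theorem 4.1** ([RJLS26, Theorems 6.10 and 6.13 with Proposition 6.9]). *Let $P^*$ be a maximum-weight Hamiltonian path in a complete one-station network with arbitrary waiting bounds.*

*(a) It holds that $\rho(M_{\mathrm{greedy}})-\rho(P^*)\le\mu$.*

*(b) There is a feasible timetable with $o(P^*)=\rho(P^*)\ge\mathrm{OPT}-\mu$.*

*(c) Such a path and timetable can be computed in polynomial time.*

Table 1 compares the two proofs.

| Step | In [RJLS26] | Here |
|---|---|---|
| Timetable for a path | Structure theorem for optimal timetables on cycles | Matched phases end together |
| Greedy matching is heaviest | Cited | One count |
| Loss is at most $\mu$ | Successive exchanges, a monotonicity invariant, an interval formula for each loss, two estimates of their sum, and deletion of a lightest arc | One cut per cycle and one inequality |
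| Computing $P^*$ | Reduction from paths to cycles, then a cited TSP algorithm | Spanning tree and Euler tour, proved in full |

*Table 1: Ingredients of the two proofs.*

## 5 PESP-Energy on a One-Station Network

We first bound $\mathrm{OPT}$ from below by paths and from above by the greedy matching. We then compare the two bounds.

### 5.1 The Timetable for a Given Path

**Lemma 5.1.** *For every Hamiltonian path $P$, a feasible timetable with $o(P)=\rho(P)$ can be computed in $O(n)$ operations.*

*Proof.* Let the first line arrive at time $0$, and let each line $j$ wait exactly $l_j$. For each successive arc $ji$ of $P$, set $\pi_i^{\mathrm{arr}}:=\pi_j^{\mathrm{dep}}+a_j$. The two phases of $ji$ now end at the same moment. The shorter one thus lies inside the longer one, and $o_{ji}=\rho_{ji}$. ∎

### 5.2 The Greedy Matching

**Lemma 5.2.** *It holds that $\mathrm{OPT}\le\rho(M_{\mathrm{greedy}})$.*

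*Proof.* For an integer $t\ge1$, let $n_t$ be the smaller of $|\{j:a_j\ge t\}|$ and $|\{i:b_i\ge t\}|$. Any matching $M$ has at most $n_t$ arcs of weight at least $t$, and the greedy matching has exactly $n_t$. Summing over $t$ gives $o(M)\le\rho(M)\le\sum_t n_t=\rho(M_{\mathrm{greedy}})$. ∎

### 5.3 A Cut-and-Chain Algorithm

The following lemma is the main step.

**Lemma 5.3.** *For every perfect matching $M$, there is a Hamiltonian path $P$ with $\rho(P)\ge\rho(M)-\mu$.*

*Proof.* Remove one arc from each cycle of $M$. Number the removed arcs $j_1i_1,\dots,j_ki_k$ so that their weights satisfy $r_1\ge\dots\ge r_k$. The $s$-th cycle has become a path from $i_s$ to $j_s$, possibly a single line. Chain these paths into a Hamiltonian path $P$ by adding the arcs $j_{s-1}i_s$ for $s=2,\dots,k$. Since

$$a_{j_{s-1}}\ge r_{s-1}\ge r_s\qquad\text{and}\qquad b_{i_s}\ge r_s,$$

the new arc $j_{s-1}i_s$ has weight at least $r_s$. Hence $\rho(P)\ge\rho(M)-r_1\ge\rho(M)-\mu$. ∎

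*Proof of Theorem 4.1 (a) and (b).* Apply Lemma 5.3 to $M_{\mathrm{greedy}}$. Together with Lemma 5.2, this gives

$$\rho(P^*)\ \ge\ \rho(P)\ \ge\ \rho(M_{\mathrm{greedy}})-\mu\ \ge\ \mathrm{OPT}-\mu. \tag{1}$$

Lemma 5.1 provides the timetable. ∎

The bound in (a) is tight. If all acceleration and braking times equal $\mu$, then the greedy matching has weight $n\mu$ and every Hamiltonian path has weight $(n-1)\mu$.

By (1), the path $P$ itself already meets the guarantee. This yields the following algorithm.

> **Algorithm 1: Cut and Chain**
> 1. Compute $M_{\mathrm{greedy}}$ by sorting.
> 2. Remove one arc from each of its cycles.
> 3. Concatenate the resulting paths in nonincreasing order of the removed weights.
> 4. Schedule the lines as in Lemma 5.1.

**Corollary 5.4.** *Algorithm 1 finds a feasible solution with overlap at least $\mathrm{OPT}-\mu$ in $O(n\log n)$ operations.*

### 5.4 Computing a Maximum-Weight Path

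Algorithm 1 need not return a path of maximum weight. It remains to compute one, for which we use the method of [AK88].

*Proof of Theorem 4.1 (c).* For a Hamiltonian path $P=(i_1,\dots,i_n)$, put

$$c(P):=b_{i_1}+\sum_{s=1}^{n-1}|a_{i_s}-b_{i_{s+1}}|+a_{i_n}.$$

The identity $2\min\{a,b\}=a+b-|a-b|$ gives $2\rho(P)=\sum_i(a_i+b_i)-c(P)$. We therefore have to minimize $c$.

Let $Z\subset\mathbb R$ consist of $0$ and all $a_i$ and $b_i$. A *gap* is an interval between consecutive points of $Z$. A *tour* is a closed walk on $Z$ that starts at $0$ and consists of

- the *jumps* $b_i\to a_i$, used exactly once for each line $i$ and free of charge, and
- any number of *steps*, each crossing one gap in either direction and costing its length.

A cheapest tour that makes its jumps in the order $P$ costs exactly $c(P)$. So it suffices to find a cheapest tour overall and read off the order of its jumps.

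A tour crosses each gap equally often in both directions. Its steps across a gap therefore consist of *forced* steps, which cancel the surplus of jumps in one direction, and some pairs of opposite steps. The forced steps are the same for all tours. Let $D$ be the directed multigraph on $Z$ formed by the jumps and the forced steps. Its net flow across every gap is zero, so each point has equal in-degree and out-degree. Adding opposite pairs preserves this.

Every tour visits all of $Z$. By Euler's theorem, $D$ together with some opposite pairs is thus the arc set of a tour if and only if it is connected. A cheapest choice of pairs is a minimum spanning tree on the components of $D$, where each gap is an edge costing twice its length.

There are at most $2n$ gaps, each with at most $n$ forced steps. The tree and an Euler tour can hence be found in $O(n^2)$ operations. Lemma 5.1 supplies the timetable. ∎

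This completes the proof of Theorem 4.1.

## 6 Complexity of the Exact Problem

We now show that the error term cannot be removed, or even replaced by a smaller power of $\mu$, unless $\mathrm P=\mathrm{NP}$. We use the following result of Kirkpatrick and Hell [KH83]. It is NP-complete to decide whether a graph on $3q$ vertices has a *$P_3$-factor*, that is, $q$ vertex-disjoint, not necessarily induced, paths with three vertices each.

**Theorem 6.1.** *PESP-Energy is strongly NP-hard on complete one-station networks, even if $l_i=u_i$ for all lines. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to find a solution with overlap at least $\mathrm{OPT}-\mu^{1-\varepsilon}$.*

*Proof.* Let $G=(V,R)$ have $3q$ vertices, none of them isolated, and edges numbered $1,\dots,m$. For a positive integer $g$ to be chosen later, set

$$K:=2q+2,\qquad n:=2m,\qquad H:=g(Km+1),\qquad T:=3nH.$$

For each edge $e$, give the *value* $gKe$ to one endpoint and the value $gKe+g$ to the other. These $n$ values are distinct. Let $W$ be their sum.

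For each vertex, with values $h_1,\dots,h_d$, create $d$ lines whose pairs $(b_i,a_i)$ are $(h_1,h_2),\dots,(h_{d-1},h_d),(h_d,h_1)$, and mark one of them. Put $\tau_i:=T/3$ for marked lines and $\tau_i:=T$ for all others. Fix the waiting times at $l_i=u_i:=\tau_i-a_i$. This is a valid instance with $\mu=H$, and the acceleration phase of line $i$ always ends at $\pi_i^{\mathrm{arr}}+\tau_i$.

Each value occurs once as an acceleration time and once as a braking time. For $F\subseteq R$, let $M_F$ be the perfect matching that pairs equal values, except that the two values of each edge in $F$ are paired crosswise. Then $\rho(M_F)=W-g|F|$, and $M_\emptyset$ has one cycle for each vertex of $G$.

*If $G$ has a $P_3$-factor, then $\mathrm{OPT}\ge W-2qg$.* Let $F$ consist of the $2q$ edges of the factor, and pass from $M_\emptyset$ to $M_F$ one edge at a time. As $F$ is a forest, each edge exchanges the heads of two arcs on different cycles and so merges these cycles. Every cycle of $M_F$ therefore has three marked lines, and its $\tau_j$ sum to a multiple of $T$. We can thus choose arrival times with $\pi_i^{\mathrm{arr}}=\pi_j^{\mathrm{arr}}+\tau_j$ for all $ji\in M_F$. Matched phases then end together, so $o(M_F)=\rho(M_F)=W-2qg$.

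*If some solution has $o(M)>W-(2q+1)g$, then $G$ has a $P_3$-factor.* The acceleration phases have total length $W$, and so do the braking phases. In each phase, the part not overlapped by a matched partner is therefore shorter than $(2q+1)g=(K-1)g$. This has two consequences.

- All phases have length at least $Kg$, so $M$ is perfect and all its arcs have positive overlap.
- Values of different edges differ by at least $(K-1)g$, so they are never matched. Hence $M=M_F$ for some $F$, and $o(M)\le W-g|F|$ gives $|F|\le 2q$.

For $ji\in M$, the two phases have positive overlap and length at most $H$. Their ends $\pi_j^{\mathrm{arr}}+\tau_j$ and $\pi_i^{\mathrm{arr}}$ are thus at distance less than $H$ on the circle. Summing around a cycle of $M$ shows that its total $\sum_j\tau_j$ is at distance less than $nH=T/3$ from $T\mathbb Z$. This total is a multiple of $T/3$, so it lies in $T\mathbb Z$. The number of marked lines on each cycle is therefore divisible by three.

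The lines belonging to a component of $(V,F)$ form a union of cycles of $M_F$, with one marked line per vertex. So each component has size divisible by three. There are at least $3q-|F|\ge q$ components, so all have size exactly three. Being connected, they yield a $P_3$-factor.

For $g=1$, all numbers are polynomially bounded, which proves strong NP-hardness. For the second claim, take $g:=(Km+1)^{\lceil1/\varepsilon\rceil}$. Then $\mu^\varepsilon>Km+1$, and hence $\mu^{1-\varepsilon}<g$. A solution with overlap at least $\mathrm{OPT}-\mu^{1-\varepsilon}$ thus exceeds $W-(2q+1)g$ if and only if $G$ has a $P_3$-factor. ∎

## 7 Conclusion and Outlook

The additive guarantee rests on one property of the weights: the arc from the tail of one arc to the head of another is at least as heavy as the lighter of the two. This suffices to turn any number of cycles into one path at the price of a single arc. Theorem 6.1 shows that the exponent of $\mu$ in the guarantee is optimal unless $\mathrm P=\mathrm{NP}$. We leave open whether an error of $\gamma\mu$ can be achieved in polynomial time for every fixed $\gamma>0$.

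## List of Symbols

| Symbol | Description |
|---|---|
| $a_i$, $b_i$ | acceleration and braking time of line $i$ |
| $l_i$, $u_i$ | bounds on the waiting time of line $i$ |
| $M$, $M_{\mathrm{greedy}}$ | a matching; the matching obtained by sorting |
| $\mu$ | largest arc weight |
| $n$ | number of lines |
| $o$, $\mathrm{OPT}$ | overlap; largest achievable total overlap |
| $P$, $P^*$ | a Hamiltonian path; one of maximum weight |
| $\pi$ | timetable |
| $\rho_{ji}$ | arc weight $\min\{a_j,b_i\}$ |
| $T$ | period |
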